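# Robust sizing of a stand-alone energy system with integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage robust design of an off-grid park made of wind turbines, photovoltaic panels, one battery bank and fuel generators, when switching the generators on or off is part of the recourse. The second stage is then an integer program. We assume that surplus energy can be discarded, that the generators can always cover the demand, and that no generator cost or constraint links two periods. For identical generators which are either off or at full output, and a discrete uncertainty budget, we compute the worst-case cost in strongly polynomial time. For arbitrary nonconvex costs with integer values at most $L$ per period, and integer energy data, we compute it in pseudo-polynomial time for each fixed $L$. This yields an approximation scheme, with a prescribed tolerance on the minimal battery load, for piecewise linear cost curves whose nonzero values have a bounded ratio. The scheme also applies to a continuous demand budget. When the generators may vary between periods, the problem is NP-hard for $L=2$ and strongly NP-hard for unbounded $L$.

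# 1 Introduction

Autonomous energy systems must be sized before the weather and the demand are known, and two-stage robust optimization with an uncertainty budget [5] is a common way to do so. Its main difficulty is the recourse problem, which asks for the scenario whose optimal operating cost is largest. With continuous recourse, several tractable cases are known. In [3], they are obtained for some network structures, and in [1], dynamic programming is used for problems of lot-sizing type. In [6], Billionnet, Costa and Poirion give a polynomial algorithm for a park with one battery bank and a generator of linear cost. They conclude by naming integer recourse as the next challenge.

A real generator burns fuel as soon as it runs and has a minimal output, so its operation involves integer decisions [4]. In [17], it is shown that minimal outputs can lead a scenario-generation heuristic to designs which are not robust. The general methods for integer recourse include nested constraint generation [18], restriction to a few recourse plans [14], and convexification when only the objective is uncertain [2]. They do not give a polynomial bound for the present problem, and general bounded two-stage integer problems are $\Sigma_3^p$-complete (see [16]). To our knowledge, not even a pseudo-polynomial algorithm was known for the system of [6] with one on/off generator.

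In this paper, we answer the question of [6] for this system, when generator costs and constraints are separable over time. The obstacle is that the best decision in a period now depends on later periods. The past of a scenario must therefore be summarized by a whole function, the battery load obtainable at each cost, and there may be exponentially many such functions. We overcome this in two ways.

- For identical on/off generators, the upper envelope of the conjugates of these functions has only polynomially many concave breakpoints, and its values at these points suffice. This gives a strongly polynomial algorithm for discrete budgets (Theorem 1).
- For arbitrary integer costs at most $L$, the optimality of a schedule can be certified from $O(L^2)$ values of the function. This gives a pseudo-polynomial algorithm for fixed $L$ (Theorem 2). It also gives an approximation scheme, with a tolerance on the minimal load, for cost curves of bounded ratio (Theorem 3).

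For period-dependent generators and unless P = NP, Theorem 2 cannot be made polynomial or extended to unbounded $L$, and Theorem 3 cannot be made fully polynomial (Theorem 4).

Several ingredients are classical. The problem without uncertainty is a capacitated lot-sizing problem [7]. The lower bounds in Section 5.1 are rounding inequalities in the sense of [15]. Certifying optimality by small moves goes back to [13], and the pigeonhole exchange in Section 5.2 is of the kind used for proximity in [10] and for pruning dynamic programs in [8]. The strong NP-hardness proof adapts the use of Sidon sequences for bilevel knapsack problems in [9].

Section 2 describes the system and Section 3 the problem without uncertainty. Section 4 introduces the robust model. We solve the recourse problem in Section 5 and the sizing problem in Section 6. Two annexes contain the remaining proofs.

# 2 System operation

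We follow [6], except for the generators. There are $T$ periods. A design $x=(x^p,x^w,x^b)$ gives the numbers of panels, turbines and battery elements, and its investment cost $Cx$ is linear with nonnegative coefficients. The bank has a capacity $K$ and charge and discharge limits $E^{in}$ and $E^{out}$, all proportional to $x^b$. Its rate of return is $\gamma\in(0,1]$ and its initial load is $s_0\in[0,K]$.

Let $d_t$ be the demand minus the renewable production in period $t$. If the generators supply $p$, the largest possible variation of the load, ignoring the bounds $0$ and $K$, is $\psi(p-d_t)$, where

$$
\psi(r)=\begin{cases}\min(r,E^{in}) & \text{if } r\ge 0,\\ r/\gamma & \text{if } -\gamma E^{out}\le r<0,\\ -\infty & \text{otherwise.}\end{cases}
$$

The function $\psi$ is nondecreasing and concave. Since surplus energy can be discarded, a higher load is never harmful, and we always store as much as possible.

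Until Section 5.3, the cost of a period is an integer between $0$ and $L$. Let $p_t(k)$ be the largest output available in period $t$ at cost at most $k$. We call

$$u_t(k)=\psi(p_t(k)-d_t),\qquad k=0,\dots,L,$$

the *menu* of the period. Menus are nondecreasing and are listed explicitly in the input. As in [6], the generators can always cover the demand, so $u_t(L)\ge0$.

A menu is *concave* if it is concave where it is finite. This holds for $L$ identical generators which are either off or at their rated output $P$, the unit of cost being one running period, since then $p_t(k)=kP$. It also holds whenever $L=1$. General menus describe generators of different sizes, minimal outputs and part-load operation.

# 3 The problem without uncertainty

Fix the menus $u_1,\dots,u_T$. A *schedule* on $t$ periods is a sequence $k_1,\dots,k_t$ in $\{0,\dots,L\}$. Its cumulated costs and its loads are

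$$n_\tau=k_1+\dots+k_\tau,\qquad s_\tau=\min\big(K,\ s_{\tau-1}+u_\tau(k_\tau)\big).$$

It is feasible if all its loads are nonnegative. A superscript will indicate the schedule when necessary.

For $n\in\mathbb Z$, let $f_t(n)$ be the highest final load of a feasible schedule on $t$ periods with cost at most $n$, or $-\infty$ if there is none. Then $f_t$ is nondecreasing, $f_0(n)=s_0$ for $n\ge0$, and

$$a_t(n)=\max_{0\le k\le L}\big(f_{t-1}(n-k)+u_t(k)\big),\qquad f_t(n)=\chi(a_t(n)),\tag{1}$$

where $\chi(s)=\min(K,s)$ if $s\ge0$ and $\chi(s)=-\infty$ otherwise. The optimal cost is the least $n$ with $f_T(n)\ge0$.

We say that $n$ is *efficient* at time $t$ if $f_t(n)>f_t(n-1)$. A schedule on $t$ periods is *canonical* if $n_t$ is efficient at time $t$ and

$$a_\tau(n_\tau)=f_{\tau-1}(n_{\tau-1})+u_\tau(k_\tau),\qquad \tau=1,\dots,t.\tag{2}$$

**Proposition 1.**

*(i) Every value which is efficient at time $t$ is the cost of a canonical schedule on $t$ periods. Every prefix of a canonical schedule is canonical, and its loads are $s_\tau=f_\tau(n_\tau)$.*

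*(ii) If $0\le f_t(n)<f_t(n')$ for some $n'$, then $f_t(n+L)>f_t(n)$.*

*Proof.* (i) Let $n$ be efficient at time $\tau$ and let $k$ attain the maximum in $a_\tau(n)$. Then $n-k$ is efficient at time $\tau-1$, since otherwise $a_\tau(n-1)\ge a_\tau(n)$. The only efficient value at time $0$ is $0$. Tracing (1) backwards gives the first two assertions, and the third follows from (2) by induction.

(ii) Let $y$ and $z$ attain $f_t(n)$ and $f_t(n')$. Since $z$ ends higher, there is a last period $\tau$ with $u_\tau(k^z_\tau)>u_\tau(k^y_\tau)$. Under $y$ the battery is not full at any time in $[\tau,t]$, as otherwise $y$ would end at least as high as $z$. Replacing $k^y_\tau$ by $k^z_\tau$ therefore strictly raises all the loads of $y$ from $\tau$ on, at an extra cost of at most $L$. □

# 4 A robust model with integer recourse

In [6], the demand of period $t$ is $D_t+\delta_t\Delta_t$, with $\Delta_t\geq 0$ and $\sum_t\delta_t\le\bar\delta$. We call the budget *discrete* if $\delta_t\in\{0,1\}$ and *continuous* if $\delta_t\in[0,1]$. With integer recourse the two versions need not have the same value. The continuous one is treated in Section 5.3.

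We describe discrete uncertainty by a *scenario graph*. It has layers $0,\dots,T$, a single node in layer $0$, and $m$ arcs. An arc from layer $t-1$ to layer $t$ carries the data of period $t$, hence a menu once $x$ is fixed. A scenario is a path from layer $0$ to layer $T$, and every node lies on such a path.

For a discrete budget $\bar\delta\ge1$, a node records the budget already used, and $m=O(T\bar\delta)$. The graph keeps a polynomial size if the nodes also record the separate wind and solar budgets, or the oscillation level, considered in [6].

As in every two-stage model, the schedule is chosen once the whole scenario is known. The recourse problem and the robust problem are

$$R(x)=\max_{\text{scenarios}}\ \ \min_{\text{feasible schedules}}\ \sum_{t=1}^T k_t,\qquad\qquad RP=\min_x\ \big(Cx+R(x)\big),$$

where each component of $x$ is an integer between $0$ and a given bound.

# 5 Solving the recourse problem

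In this section $x$ is fixed.

## 5.1 Identical generators

Assume that all menus are concave, and set $H=TL$. We work with the missing load $b_t=K-f_t$. By (1), $b_t$ is obtained from $b_{t-1}$ by three successive operations:

- the convolution, which maps $b$ to $n\mapsto\min_k\,(b(n-k)-u_t(k))$;
- the truncation for a full battery, $b^+=\max(b,0)$;
- the truncation for an empty battery, $b^\circ$, which replaces the values above $K$ by $+\infty$.

These operations preserve convexity on $\mathbb Z$. Hence every function $b$ met in the process is *admissible*, in the following sense. It is finite exactly on a half-line $[\nu(b),\infty)$ with $0\le\nu(b)\le H$. It is nonincreasing and convex there, it is constant on $[H,\infty)$, and $b(H)\le K$. The last property comes from $u_t(L)\ge0$. The optimal cost of the scenario is $\nu(b_T)$.

For $\theta\ge0$ and a finite nonempty family $\mathcal F$ of admissible functions, define

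$$b^*(\theta)=\min_n\,\big(b(n)+\theta n\big),\qquad W(\theta)=\max_{b\in\mathcal F}b^*(\theta),\qquad \bar\nu=\max_{b\in\mathcal F}\nu(b).$$

The *envelope* $W$ is continuous and piecewise linear. Its slopes are integers, and its slope for large $\theta$ is $\bar\nu$. It need not be convex or concave, and we never list its pieces.

We say that a finite set $\Theta\subset[0,\infty)$ containing $0$ *controls* $W$ if $W$ is convex on each of the intervals into which $\Theta$ cuts $[0,\infty)$. Let $W^+$ and $W^\circ$ be the envelopes of $\{b^+:b\in\mathcal F\}$ and $\{b^\circ:b\in\mathcal F\}$.

**Proposition 2.** *Let $\Theta$ control $W$, and set*

$$r_q(\theta)=\max\{W(\sigma)-q\sigma:\ \sigma\in\Theta,\ \sigma\ge\theta\},$$

*an empty maximum being $-\infty$. Then, for all $\theta\ge0$,*

$$W^+(\theta)=\max\Big\{W(\theta),\ \ \bar\nu\theta,\ \max_{q=\bar\nu,\dots,H-1}\big[q\theta+\min(\theta,r_q(\theta))\big]\Big\}.\tag{3}$$

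*Each equation $r_q(\theta)=\theta$ has at most one solution. Adding these at most $H$ solutions to $\Theta$ gives a set which controls $W^+$. The value $\bar\nu$ is unchanged.*

**Proposition 3.** *Let $\Theta$ control $W$, and let $\mu(\sigma)$ be the least integer $n\ge0$ such that $W(\sigma)-n\sigma\le K$. Then, for all $\theta\ge0$,*

$$W^\circ(\theta)=\max\Big\{W(\theta),\ \max_{\sigma\in\Theta,\ \sigma\le\theta}\big[W(\sigma)+(\theta-\sigma)\mu(\sigma)\big]\Big\}.\tag{4}$$

*The set $\Theta$ controls $W^\circ$, and $\bar\nu$ becomes $\max(\bar\nu,\max_{\sigma\in\Theta}\mu(\sigma))$.*

The proofs are in Annex 1. Both rest on the fact that one supporting line of $b$ determines the truncated conjugate at a given $\theta$. The maximum over scenarios can thus be taken before the truncation, and the slope of the line can then be moved to a point of $\Theta$.

**Theorem 1.** *For any scenario graph with concave menus, $R(x)$ can be computed with $O((mTL)^3)$ arithmetic operations on numbers of polynomial size. In particular, for identical on/off generators and a discrete budget, the recourse problem is solvable in strongly polynomial time.*

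*Proof.* Associate with each node of layer $t$ the family of the functions $b_t$ given by the paths ending there. At the first node, $W=K-s_0$ and $\bar\nu=0$. Initially, let $\Theta$ consist of $0$ and all the finite differences $u(k+1)-u(k)$ of all the menus.

We process the nodes layer by layer. The convolution with a menu $u$ adds $\min_k(\theta k-u(k))$ to $W$, and it adds the least $k$ with $u(k)>-\infty$ to $\bar\nu$. The added function has its breakpoints in $\Theta$, so $\Theta$ controls the sum. The union of the families over the arcs entering a node corresponds to the maximum of the envelopes and of the values $\bar\nu$. This also preserves control. We then apply Proposition 2, enlarge $\Theta$, and apply Proposition 3. The value $R(x)$ is the largest $\bar\nu$ in layer $T$.

Enlarging $\Theta$ does not destroy the control of earlier envelopes, and at all times

$$|\Theta|\le1+mL+mH.$$

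We store the three envelopes of each processed node at the points of $\Theta$ only. When a point is added, we evaluate all existing envelopes at it, in their order of construction. Each use of (3) or (4) refers to the set $\Theta$ of the time when it was first applied. It therefore needs only stored values and the new value of the preceding envelope. One evaluation of these formulas takes $O(|\Theta|H)$ operations, which gives a total of $O(m|\Theta|^2H)=O((mH)^3)$.

Scale the data to integers, and let $U$ be the largest initial point of $\Theta$. All computed numbers are integers, and new points never exceed $U$. The stored values are bounded in absolute value by $K+HU+T\max|u(k)|$, the maximum being over finite entries. □

A worst scenario is found by fixing its arcs one after the other.

**Remark 1.** For integer data we may take $\Theta=\{0,\dots,U\}$ from the start. The value $\mu(\sigma)$ is obtained by one division. For given $\theta$ and $\sigma>0$, so is the best $q$ in (3), since it maximizes the minimum of two affine functions of $q$. The time becomes $O(m(U+1)(U+L))$. For one budget, this is $O(T\bar\delta)$ times a factor which depends neither on the horizon nor on the capacity.

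## 5.2 Arbitrary generators with bounded costs

We now drop concavity. The adversary will choose a schedule together with the scenario, and will have to prove that this schedule is optimal. The next proposition shows that the proof can be local. Set $\Lambda=L^2+2L$.

**Proposition 4.** *Let $y$ be a canonical schedule on $t$ periods, and let $n$ be efficient at time $t$ with $|n-n^y_t|\le2L$. There is a canonical schedule $z$ on $t$ periods such that $n^z_t=n$ and $|n^z_\tau-n^y_\tau|\le\Lambda$ for all $\tau\le t$.*

*Proof.* Among the canonical schedules $z$ of cost $n$, choose one which minimizes $\sum_\tau|n^z_\tau-n^y_\tau|$. Suppose that the distance exceeds $\Lambda$ at some time $\pi$. Call the two schedules $h$ and $l$, in such a way that the gap $g_\tau=n^h_\tau-n^l_\tau$ satisfies $g_\pi>\Lambda$. We have $g_0=0$, $g_t\le2L$ and $|g_\tau-g_{\tau-1}|\le L$.

*Step 1: a rise and a fall of equal height.* Set $\alpha_0=\beta_0=\pi$. Let $\alpha_{i+1}$ be the last time before $\alpha_i$ at which $g<g_{\alpha_i}$. Let $\beta_{j+1}$ be the first time after $\beta_j$ at which $g<g_{\beta_j}$.

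The depths $A_i=g_\pi-g_{\alpha_i}$ and $B_j=g_\pi-g_{\beta_j}$ start at $0$ and increase by steps in $\{1,\dots,L\}$. Each sequence can be continued as long as its depth is at most $L^2$, because the gap then exceeds $2L$.

For $i=0,\dots,L$ we have $A_i\le L^2$, so there is a least $j(i)$ with $B_{j(i)}\ge A_i$. The $L+1$ numbers $B_{j(i)}-A_i$ lie in $\{0,\dots,L-1\}$. Two of them, with indices $i<i'$, are equal. Set

$$t_1=\alpha_{i'},\qquad t_2=\alpha_i,\qquad t_3=\beta_{j(i)},\qquad t_4=\beta_{j(i')}.$$

Then $t_1<t_2\le\pi\le t_3<t_4$ and $g_{t_2}-g_{t_1}=g_{t_3}-g_{t_4}>0$. All the depths used are smaller than $L^2+L$, so $g_{t_1}>0$ and $g_{t_4}>0$.

*Step 2: the exchange.* Exchange the decisions of $h$ and $l$ in the periods of $(t_1,t_2]\cup(t_3,t_4]$. We obtain schedules $h'$ and $l'$ with $n^{h'}_\tau=n^h_\tau-e_\tau$ and $n^{l'}_\tau=n^l_\tau+e_\tau$, where

$$e_\tau=\begin{cases}g_\tau-g_{t_1}&\text{on }[t_1,t_2],\\ g_{t_2}-g_{t_1}&\text{on }[t_2,t_3],\\ g_\tau-g_{t_4}&\text{on }[t_3,t_4],\\ 0&\text{elsewhere.}\end{cases}$$

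By construction, $g>g_{t_1}$ on $(t_1,\pi]$ and $g\ge g_{t_2}$ on $[t_2,\pi]$. Similarly, $g\ge g_{t_3}$ on $[\pi,t_3]$ and $g>g_{t_4}$ on $[\pi,t_4)$. Hence $0<e_\tau<g_\tau$ for $t_1<\tau<t_4$, and at these times both new cumulated costs lie strictly between $n^l_\tau$ and $n^h_\tau$.

*Step 3: the new schedules are canonical.* For $v\in\{h,l,h',l'\}$, set

$$S(v)=\sum_{\tau=t_1+1}^{t_4}\big[a_\tau(n^v_\tau)-f_{\tau-1}(n^v_{\tau-1})-u_\tau(k^v_\tau)\big].$$

All the terms are finite, because $n^v_\tau\ge n^l_\tau$ on $[t_1,t_4]$ and $h$ and $l$ are feasible. Each bracket is nonnegative by (1), and $S(h)=S(l)=0$ by (2). Rearranging,

$$S(v)=a_{t_4}(n^v_{t_4})-f_{t_1}(n^v_{t_1})-\sum_{\tau=t_1+1}^{t_4}u_\tau(k^v_\tau)+\sum_{t_1<\tau<t_4}\big[a_\tau(n^v_\tau)-f_\tau(n^v_\tau)\big].$$

The first three terms have the same total for $h',l'$ as for $h,l$. The last sum is always nonnegative. It vanishes for $h'$ and $l'$: since $n^h_\tau$ is efficient, $0\le f_\tau(n^v_\tau)<f_\tau(n^h_\tau)\le K$, so that $a_\tau(n^v_\tau)=f_\tau(n^v_\tau)$.

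Thus $S(h')+S(l')\le0$, and both schedules satisfy (2) on $(t_1,t_4]$. Elsewhere they agree with $h$ and $l$, so they are canonical. The one derived from $z$ has cost $n$ and is strictly closer to $y$, a contradiction. □

Given a schedule $y$, with decisions $k_t$ and cumulated costs $n_t$, we run (1) only in the *windows* $[n_t-\Lambda,n_t+\Lambda]$. More precisely, $\hat f_t=-\infty$ outside the window of time $t$. Inside it, $\hat f_0=f_0$ and

$$\hat a_t(n)=\max\{\hat f_{t-1}(n')+u_t(k):\ 0\le k\le L,\ n'+k\le n\},\qquad \hat f_t(n)=\chi(\hat a_t(n)).$$

By induction, $\hat a_t\le a_t$ and $\hat f_t\le f_t$. Consider the tests

$$\hat a_t(n_t)=\hat f_{t-1}(n_{t-1})+u_t(k_t)\qquad\text{and}\qquad \hat f_t(n_t)>\hat f_t(n_t-1).\tag{5}$$

**Proposition 5.** *A schedule $y$ on $T$ periods is canonical and optimal if and only if it satisfies (5) for $t=1,\dots,T$ and $\hat f_T(n_T-1)=-\infty$.*

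*Proof.* Suppose that $y$ is canonical on its first $t-1$ periods, which is true for $t=1$. Let $n'$ be efficient at time $t-1$ with $|n'-n_{t-1}|\le2L$. By Proposition 4, $n'$ is reached by a canonical schedule which stays in the windows. Hence

$$\hat f_{t-1}(n')=f_{t-1}(n').\tag{6}$$

We claim that $\hat a_t(n)=a_t(n)$ for $n\in\{n_t-1,n_t\}$. We may assume that $a_t(n)=f_{t-1}(n-k)+u_t(k)$ is finite. Let $n'$ be the least integer with $f_{t-1}(n')=f_{t-1}(n-k)$. It is efficient, and $n'\le n_{t-1}+L$. If $n'<n_{t-1}$, then $f_{t-1}(n')<f_{t-1}(n_{t-1})$, and Proposition 1(ii) gives

$$n'+L>n-k\ge n_{t-1}-1-L.$$

In all cases $|n'-n_{t-1}|\le2L$, and (6) proves the claim.

By the claim and by (6) for $n'=n_{t-1}$, the tests (5) hold exactly when $y$ is canonical on its first $t$ periods. By induction, all the tests hold exactly when $y$ is canonical. In that case $\hat f_T(n_T-1)=f_T(n_T-1)$, which is $-\infty$ exactly when $y$ is optimal. □

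**Theorem 2.** *For any scenario graph with arbitrary menus, if $K$, $s_0$ and the finite menu values are integers, then $R(x)$ and a worst scenario can be computed with $O\big(mL^6(K+2)^{2L^2+4L+1}\big)$ operations.*

*Proof.* A state consists of a node of the scenario graph and the vector $(\hat f_t(n_t+j))_{|j|\le\Lambda}$, whose entries belong to $\{-\infty,0,\dots,K\}$. A transition chooses an outgoing arc and a decision $k_t$. The next vector and the tests (5) depend only on the current vector, the menu and $k_t$, and they take $O(L^5)$ operations.

Keep the transitions which pass the tests, and give them the length $k_t$. Call a state of layer $T$ final if its entry $j=-1$ is $-\infty$. By Proposition 5, the paths from the initial state to a final state are the pairs formed by a scenario and a canonical optimal schedule for it. Every scenario has such a schedule by Proposition 1(i). Therefore $R(x)$ is the length of a longest such path in this acyclic graph. □

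## 5.3 General cost curves and a continuous budget

We now allow real outputs and costs. Let $c_t(p)$ be the least cost of supplying at least $p\in[0,G_t]$ in period $t$, where $G_t\ge d_t$ in every scenario. We assume that $c_t$ is given explicitly as a nondecreasing, left-continuous, piecewise linear function with $c_t(0)=0$, possibly with jumps.

The costs have *ratio* $\kappa$ if all their nonzero values lie in an interval $[F,\kappa F]$ with $F>0$. For one generator, $\kappa$ is the cost of a period at full output divided by the cost of a period at minimal output.

We keep the notation $R(x)$, with a supremum over scenarios if the budget is continuous. Let $R_\rho(x)$ be the same quantity when the load may go down to $-\rho$, that is, $\rho$ below the minimal load of the bank.

**Theorem 3.** *Fix $\varepsilon>0$ and $\kappa$. For costs of ratio $\kappa$ and any $\rho>0$, a value $\tilde R(x)$ such that*

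$$R_\rho(x)\le\tilde R(x)\le(1+\varepsilon)R(x)$$

*can be computed in time polynomial in the input size and in $K/\rho$. This holds for any scenario graph and for a continuous demand budget.*

*Proof.* Take $\varepsilon F$ as the unit of cost, set $L=\lceil\kappa/\varepsilon\rceil$, and form the menus as in Section 2. Rounding the cost of a period up to a whole number of units multiplies it by at most $1+\varepsilon$.

Set $\eta=\rho/(T+1)$. Round $K$, $s_0$ and the finite menu values up to multiples of $\eta$, and let $\tilde K$ be the rounded capacity. For any schedule, the true and rounded loads satisfy $s_t\le\tilde s_t\le s_t+(t+1)\eta$, by induction on $t$. So a feasible schedule remains feasible after rounding, and a schedule which is feasible after rounding has true loads at least $-\rho$.

The value of the rounded problem, multiplied by $\varepsilon F$, therefore satisfies both inequalities. For a scenario graph it is given by Theorem 2, with $\eta$ as the unit of energy.

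Now consider a continuous budget. We may replace the rounded menu values above $\tilde K$ by $\tilde K$, and those below $-\tilde K$ by $-\infty$. Each entry is then a nonincreasing function of $\delta_t$ with at most $2\tilde K/\eta+2$ values. Hence $[0,1]$ splits into at most $(L+1)(2\tilde K/\eta+2)$ intervals on which the rounded menu is constant. Their endpoints solve linear equations.

Build a graph with one node per layer and one arc per interval. The weight of an arc is the left endpoint of its interval, plus a positive infinitesimal if this endpoint is excluded. A path comes from an admissible $\delta$ exactly when its weight is at most $\bar\delta$. In the proof of Theorem 2, add $n_t\le TL$ to the state and compute the least weight needed to reach each state. The value of the rounded problem is the largest $n_T$ among the final states of weight at most $\bar\delta$. □

The following result, proved in Annex 2, shows the limits of these algorithms.

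**Theorem 4.** *Let the generators depend on the period, and let only the demand be uncertain, with a discrete budget.*

*(i) Computing $R(x)$ is NP-hard for $L=2$.*

*(ii) It is strongly NP-hard when $L$ is part of the input, even for costs of ratio $5$. Unless P = NP, the time in Theorem 3 cannot be made polynomial in $1/\varepsilon$ as well.*

# 6 Solving the robust problem

As in [6], let $s_0=0$. Let $N_{max}\ge2$ be an upper bound on the three components of $x$. The function $R$ need no longer be convex. It is still nonincreasing, because a larger design lowers $d_t$ and raises $K$ and $\psi$.

**Corollary 1.**

*(i) For identical on/off generators and any scenario graph, $RP$ can be solved exactly in time polynomial in the input size and in $N_{max}$. It has a fully polynomial approximation scheme when the bounds are written in binary.*

*(ii) Under the assumptions of Theorem 3, a design $x$ with $Cx+R_\rho(x)\le(1+\varepsilon)RP$ can be found in time polynomial in the input size and in $\bar K/\rho$, where $\bar K$ is the largest allowed capacity.*

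*Proof.* The exact algorithm applies Theorem 1 to at most $(N_{max}+1)^3$ designs.

For the approximations, let $\varepsilon\le1$. Restrict each component to $0$, its upper bound, and the values $\lfloor(1+\varepsilon)^j\rfloor$ below this bound. This leaves $O((\varepsilon^{-1}\log N_{max})^3)$ designs. If $x^*$ is optimal, one of them satisfies $x^*\le x'\le(1+\varepsilon)x^*$. Then $Cx'\le(1+\varepsilon)Cx^*$ and $R(x')\le R(x^*)$. It suffices to minimize over these designs $Cx+R(x)$ in case (i), and $Cx+\tilde R(x)$ in case (ii). □

# 7 Conclusion

For one battery bank and a discrete budget, the polynomial solvability established in [6] persists when the linear generator is replaced by identical on/off generators. For general generators with bounded integer costs, it persists in the pseudo-polynomial sense. Theorems 1 and 2 use only the menus, so they also apply to robust lot-sizing with setup costs, a bounded stock, free disposal and no holding cost, under the same concavity or integrality assumptions.

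We have not tested the algorithms numerically. The bound of Remark 1 is moderate, whereas the exponents in Theorems 2 and 3 make these results mainly theoretical. We leave open the removal of the tolerance $\rho$, and the cases of start-up costs and of several battery banks.

# Annex 1. Proofs of Propositions 2 and 3

We use one elementary fact. If $b$ is admissible, $b(q)$ is finite and $\sigma_0=b(q)-b(q+1)$, then by convexity

$$b^*(\sigma_0)=b(q)+q\sigma_0=b(q+1)+(q+1)\sigma_0.\tag{7}$$

Since envelopes are continuous, control need only be checked on open intervals.

*Proof of Proposition 2.*

*Step 1: each term of (3) is at most $W^+(\theta)$.* For the first two terms, this follows from $b^+\ge b$, $b^+\ge0$ and $\nu(b^+)=\nu(b)$. For the others, let $\sigma\ge\theta$ and let $b$ attain $W(\sigma)$. If $n\le q$, then

$$b^+(n)+\theta n\ge W(\sigma)-(\sigma-\theta)n\ge q\theta+W(\sigma)-q\sigma.$$

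If $n\ge q+1$, then $b^+(n)+\theta n\ge q\theta+\theta$.

*Step 2: for each $b\in\mathcal F$, some term of (3) is at least $(b^+)^*(\theta)$.* If $b>0$ everywhere, the first term suffices. Otherwise, let $q+1\le H$ be the least index at which $b\le0$. Then $(b^+)^*(\theta)\le(q+1)\theta$, so the second term suffices if $q<\bar\nu$.

Suppose that $q\ge\bar\nu$. Then $b(q)$ is finite and positive. Let $\sigma_0=b(q)-b(q+1)$.

- If $\theta>\sigma_0$, the minimum defining $b^*(\theta)$ is attained at some $n\le q$, where $b=b^+$. The first term suffices.
- If $\theta\le\sigma_0$, (7) gives $b(q)\le W(\sigma_0)-q\sigma_0$. The function $\sigma\mapsto W(\sigma)-q\sigma$ is convex between the points of $\Theta$. On the unbounded interval it is convex with final slope $\bar\nu-q\le0$, hence nonincreasing. Its maximum on $[\theta,\infty)$ is thus $\max(W(\theta)-q\theta,\ r_q(\theta))$. Therefore

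$$(b^+)^*(\theta)\le q\theta+\min(\theta,b(q))\le\max\big\{W(\theta),\ q\theta+\min(\theta,r_q(\theta))\big\}.$$

*Step 3: control.* The function $r_q$ is nonincreasing, so $r_q(\theta)=\theta$ has at most one solution. It is also constant on each open interval defined by $\Theta$. Once the solutions are added, each bracket in (3) is affine or identically $-\infty$ on each open interval. There, $W^+$ is a maximum of convex functions. □

*Proof of Proposition 3.* Since $W(\sigma)\le K+H\sigma$, the integer $\mu(\sigma)$ exists and is at most $H$.

*Step 1: each term of (4) is at most $W^\circ(\theta)$.* Clearly $W\le W^\circ$. Let $\sigma\le\theta$ and let $b$ attain $W(\sigma)$. If $b(n)\le K$, then $n\ge0$ and $W(\sigma)-n\sigma\le K$, so $n\ge\mu(\sigma)$. Hence

$$b(n)+\theta n\ge W(\sigma)+(\theta-\sigma)n\ge W(\sigma)+(\theta-\sigma)\mu(\sigma).$$

*Step 2: for each $b\in\mathcal F$, some term of (4) is at least $(b^\circ)^*(\theta)$.* Let $j=\nu(b^\circ)$. If the minimum defining $b^*(\theta)$ is attained at some $n\ge j$, the first term suffices.

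Otherwise $b(j-1)$ is finite and larger than $K$, and $\sigma_0=b(j-1)-b(j)$ lies in $(0,\theta)$. By (7), the inequalities

$$W(\sigma)-(j-1)\sigma>K,\qquad W(\sigma)-j\sigma\ge b(j)\tag{8}$$

hold for $\sigma=\sigma_0$. We show that they hold for some $\sigma\le\theta$ in $\Theta\cup\{\theta\}$.

If $\sigma_0\notin\Theta$, let $I$ be the closed interval defined by $\Theta$ which contains $\sigma_0$, and let $\lambda$ be the right slope of $W$ at $\sigma_0$. On $I$ we have $W(\sigma)\ge W(\sigma_0)+\lambda(\sigma-\sigma_0)$. Since $\lambda$ is an integer, there are only two cases.

- If $\lambda\ge j$, take for $\sigma$ the smaller of $\theta$ and the right end of $I$.
- If $\lambda\le j-1$, take for $\sigma$ the left end of $I$.

In both cases, each left-hand side of (8) is at least its value at $\sigma_0$. Now

$$(b^\circ)^*(\theta)\le b(j)+j\theta\le W(\sigma)+(\theta-\sigma)j.$$

If $\sigma=\theta$, the right-hand side is $W(\theta)$. Otherwise $\sigma\in\Theta$, and the first inequality of (8) gives $j\le\mu(\sigma)$. This proves (4).

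*Step 3: control.* On each open interval defined by $\Theta$, (4) is the maximum of $W$ and of fixed affine functions, so it is convex. Its slope for large $\theta$ gives the new value of $\bar\nu$. □

# Annex 2. Complexity of the general recourse problem

In both reductions $\gamma=1$, and $K$ and $E^{out}$ are large enough never to bind. Thus $u_t(k)=\min(E^{in},p_t(k)-d_t)$, with $p_t(0)=0$. Deviations are zero unless specified. The *gain* of a decision $k$ is $u_t(k)-u_t(0)$.

*Proof of Theorem 4(i).* Let $c_1,\dots,c_r$ be positive integers with maximum $M$, let $1\le\bar\delta\le r$, and let $0\le S\le\bar\delta M$ be an integer. It is NP-complete to decide whether some $\bar\delta$ of the $c_i$ have sum $S$ [11].

Set $Z=40Mr^2$ and $E^{in}=Z$. A preliminary surplus period, without generator, brings the load to $Z/2$. It is followed by periods numbered $0,\dots,2r+1$.

- In period $0$, $d_0=0$ and $p_0(1)=p_0(2)=Z$.
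- In periods $t=1,\dots,2r$, the nominal net demand is $Z+2Mt$ and $p_t(1)=0$. If $t$ is even, $p_t(2)=2Z+2Mt$. If $t=2i-1$, then $p_t(2)=2Z+2Mt+2c_i$ and $\Delta_t=M+c_i$.

In periods $1,\dots,2r$, paying $1$ is useless, and we call paying $2$ a *run*. The nominal variation of the load is $Z$ with a run and $-Z-2Mt$ without. A deviation in period $2i-1$ lowers these variations by $M-c_i$ and $M+c_i$ respectively. The gain of a run in period $t$ lies in $[2Z+2Mt,\ 2Z+2M(t+1)]$, so it is nondecreasing in $t$ in every scenario.

Let $\iota\in\{0,1\}$ indicate whether the generator is used in period $0$. After period $t\le2r$ and $j$ runs, the load is $Z(\tfrac12+\iota+2j-t)$ minus a quantity in $[0,Z/4]$. It is nonnegative exactly when $\iota+2j\ge t$.

A feasible schedule of cost at most $2r+1$ therefore has exactly $r$ runs, and its $j$-th run takes place no later than period $2j-1+\iota$. It pays at most $1-\iota$ in the last period. For given $\iota$, the load after period $2r$ is highest when the runs take place exactly in the periods $2j-1+\iota$.

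Let $\ell_\iota$ be this load in the nominal scenario. Then $\ell_0\ge Z/4$ and $\ell_1-\ell_0=Z+2Mr$. The last period has net demand $Q=\ell_1-(\bar\delta M+S)+1$, with

$$p_{2r+1}(1)=\ell_1-\ell_0-2S\in[0,Q],\qquad p_{2r+1}(2)=Q.$$

Let $I$, with $|I|\le\bar\delta$, be the set of indices $i$ whose period deviates. The best schedule with $\iota=0$, paying $1$ at the end, fails exactly when

$$\sum_{i\in I}(M-c_i)\ge\bar\delta M-S.$$

The best schedule with $\iota=1$, paying nothing at the end, fails exactly when

$$\sum_{i\in I}(M+c_i)\ge\bar\delta M+S.$$

Adding these inequalities shows that both hold exactly when $|I|=\bar\delta$ and $\sum_{i\in I}c_i=S$. Hence $R(x)\ge2r+2$ if and only if the answer is yes. □

*Proof of Theorem 4(ii).* We reduce from the problem of deciding whether a graph on the vertices $1,\dots,r$ has a stable set of size $\bar\delta\le r$ [11].

Let $\sigma_i=i+2ri^2$, a Sidon sequence of the type used in [12]. For $i\ne j$, the sum $\sigma_i+\sigma_j$ determines $i+j$ and $i^2+j^2$, hence the pair $\{i,j\}$. Set $Z=8\sigma_r+1$ and $B=9Z$. Give vertex $i$ the price $c_i=2Z+\sigma_i$, and edge $ij$ the price $c_{ij}=5Z-\sigma_i-\sigma_j$.

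Consider a set of $\alpha$ vertices and $\beta$ edges of total price $B$. It has at most four elements, so the terms $\sigma_i$ contribute less than $Z$ in absolute value, and $2\alpha+5\beta=9$. Thus $\alpha=2$ and $\beta=1$. By the choice of the $\sigma_i$, the sets of price $B$ are exactly those formed by an edge and its two ends.

Take $s_0=0$, $E^{in}=B$ and $L=B+1$. There is one on/off generator in each of the following periods.

- For each vertex $i$, a period has nominal net demand $-(B-c_i+1)$ and deviation $1$. Its generator has output and cost $c_i$. Because of the charge limit, the gain is $c_i$ if the period deviates and $c_i-1$ otherwise.
- For each edge $ij$, a period has net demand $0$. Its generator has output, cost and gain $c_{ij}$.
- A last period has net demand $\sum_i(B-c_i+1)-\bar\delta+B$. Its generator covers this demand at cost $B+1$.

A higher demand never lowers the optimal cost, so we may assume that the set $I$ of deviating vertices has size $\bar\delta$. Without the last generator, a schedule is feasible exactly when its gains total at least $B$. No gain exceeds the corresponding cost. A cost of at most $B$ is therefore possible exactly when some set of price $B$ has all its vertices in $I$, that is, when $I$ contains both ends of an edge.

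So $R(x)=B+1$ if the graph has a stable set of size $\bar\delta$, and $R(x)\le B$ otherwise. All numbers are polynomial in $r$, and the nonzero costs lie in $[2Z,10Z]$.

Finally, since the data are integers, $R_{1/2}(x)=R(x)$. A value $\tilde R(x)$ as in Theorem 3, with $\rho=1/2$ and $\varepsilon=1/(2B)$, distinguishes the two cases. □

# References

[1] Agra, A., Santos, M.C., Nace, D., & Poss, M. (2016). A dynamic programming approach for a class of robust optimization problems. *SIAM Journal on Optimization*, *26*, 1799–1823.

[2] Arslan, A.N., & Detienne, B. (2022). Decomposition-based approaches for a class of two-stage robust binary optimization problems. *INFORMS Journal on Computing*, *34*, 857–871.

[3] Atamtürk, A., & Zhang, M. (2007). Two-stage robust network flow and design under demand uncertainty. *Operations Research*, *55*, 662–673.

[4] Barley, C.D., & Winn, C.B. (1996). Optimal dispatch strategy in remote hybrid power systems. *Solar Energy*, *58*, 165–179.

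[5] Bertsimas, D., & Sim, M. (2004). The price of robustness. *Operations Research*, *52*, 35–53.

[6] Billionnet, A., Costa, M.-C., & Poirion, P.-L. (2016). Robust optimal sizing of a hybrid energy stand-alone system. *European Journal of Operational Research*, *254*, 565–575.

[7] Bitran, G.R., & Yanasse, H.H. (1982). Computational complexity of the capacitated lot size problem. *Management Science*, *28*, 1174–1186.

[8] Bringmann, K., Hermelin, D., Koana, T., & Shabtay, D. (2026). Lawler-Moore speedups via additive combinatorics. arXiv:2604.13642.

[9] Caprara, A., Carvalho, M., Lodi, A., & Woeginger, G.J. (2014). A study on the computational complexity of the bilevel knapsack problem. *SIAM Journal on Optimization*, *24*, 823–838.

[10] Eisenbrand, F., & Weismantel, R. (2020). Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, *16*, article 5.

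[11] Garey, M.R., & Johnson, D.S. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

[12] Erdős, P., & Turán, P. (1941). On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, *16*, 212–215.

[13] Graver, J.E. (1975). On the foundations of linear and integer linear programming I. *Mathematical Programming*, *9*, 207–226.

[14] Hanasusanto, G.A., Kuhn, D., & Wiesemann, W. (2015). K-adaptability in two-stage robust binary programming. *Operations Research*, *63*, 877–891.

[15] Nemhauser, G.L., & Wolsey, L.A. (1990). A recursive procedure to generate all cuts for 0–1 mixed integer programs. *Mathematical Programming*, *46*, 379–390.

[16] Poss, M., Kurtz, J., Goerigk, M., & Henke, D. (2026). The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

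[17] Wedemeyer, M., Mitsos, A., & Dahmen, M. (2026). Robust design of multi-energy systems accounting for mixed-integer operational problems. arXiv:2604.26613.

[18] Zhao, L., & Zeng, B. (2012). An exact algorithm for two-stage robust optimization with mixed integer recourse problems. Technical report, University of South Florida.
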